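\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dt}{\delta_t^{+}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde w}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}
\title{\bf Sharp decay rates and control error estimates for finite element theta schemes for the viscous Burgers' equation with nonlinear Neumann boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the linear finite element $\theta$-scheme, $\theta\in[\frac12,1]$, for the viscous Burgers' equation with cubic Neumann boundary feedback, on an interval or on a smooth domain in two or three dimensions. For every $\theta>\frac12$ the scheme is shown to be globally exponentially stable, uniformly in the mesh size $h$. On quasi-uniform meshes that fit the boundary exactly, we determine the decay rate. As $h$ and the time step $k$ tend to zero, it is asymptotic to
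$\min\{\lambda_1,\ 2(2\theta-1)/k+4/(k^2\Lambda_h)\}$,
where $\lambda_1$ is the first eigenvalue of the linearized closed loop and $\Lambda_h$ is the largest eigenvalue of the discrete diffusion operator. For compatible initial data in $H^5$ and small $h$ and $k$, the errors in the state and in the control decay at any fixed fraction $s<1$ of this rate. This holds for all positive feedback gains, and $h$ and $k$ need not be coupled. The state error has order $h^2+(\theta-\frac12)k+k^2$. In two dimensions the spatial order of the control error is raised from $h^{3/2}$ to $h^2|\log h|^{1/2}$, and an example shows that the logarithm cannot be removed.
\end{abstract}

\section{Introduction.}
The subject of this paper is the viscous Burgers' equation with a Neumann boundary control $v$,
\begin{equation}\label{eq:y}
\begin{aligned}
y_t-\nu\Delta y+y(\nabla y\cdot\mathbf 1)&=0 &&\text{in }\Omega\times(0,\infty),\\
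\dn y&=v &&\text{on }\Gamma\times(0,\infty),\\
y(\cdot,0)&=y_0 &&\text{in }\Omega .
\end{aligned}
\end{equation}
Here $\nu>0$, $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, $\Gamma=\partial\Omega$, and $\mathbf n$ is the outward normal. Either $d=1$ and $\Omega=(0,1)$, or $d\in\{2,3\}$ and $\Omega$ is a bounded connected domain with $C^\infty$ boundary.

Feedback laws that stabilize Burgers' equation locally are constructed in \cite{BuK,TBR}, among other works. Global stabilization in one dimension by a cubic boundary feedback is due to Krstic \cite{Kr}, and $H^1$ stability and well-posedness of the closed loop were proved in \cite{BK}. Kundu and Pani analyzed the semi-discrete finite element method for such a feedback in one dimension \cite{KP1} and in two dimensions \cite{KP2}.

The closest work is that of Singh and Kundu \cite{SK}, who combine linear finite elements with a $\theta$-scheme for $d=1,2$; a finite difference counterpart is \cite{SK2}. Their main theorems give an exponentially decaying state error of order $h^2+(\theta-\frac12)k+k^2$. For $d=2$, their control error has spatial order $h^{3/2}$, as in \cite{KP2}. The original version of \cite{SK} asserts exponential decay for all $\theta\in[\frac12,1]$. The revision of December 2026 restricts exponential stability to $\theta>2-\sqrt2$ and works with compatible data in $H^5$. For $d=1$ its decay rate is below $\nu/2$, its error analysis restricts the feedback gains, and its discrete $H^1$ bound requires $k\le Ch$.

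It is classical that the Crank--Nicolson scheme damps stiff modes poorly \cite{LR} and that a shift $\theta=\frac12+ck$ is a remedy \cite{HR}. For the two-dimensional Navier--Stokes equations, long-time $H^1$ bounds for fixed $\theta>\frac12$ are proved in \cite{BTP}. P{\l}ociniczak \cite{Pl} showed that $\theta-\frac12\gtrsim k$ is the sharp condition for such bounds, and that $k^2\Lambda\lesssim1$ is the sharp condition for the midpoint rule with spectral cutoff $\Lambda$. The same two scales appear in our decay rate. For a self-adjoint linear problem this rate can be read off from the stability function. Here the problem is nonlinear and not self-adjoint, and the rate has to be carried into the error estimates.

For elliptic Neumann problems on polygons and polyhedra, boundary errors of order $h^2$ up to logarithms are known under conditions on the angles or the mesh \cite{APR,PV}. To use an estimate of this kind for the control, we prove an $H^1$ superconvergence bound at every time level.

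The contributions of the article are the following. Except in the first item, the meshes are quasi-uniform and fit $\Gamma$ exactly, and $h$ and $k$ are small.
\begin{itemize}
\item For every $\theta>\frac12$ and $k>0$ the scheme is globally exponentially stable in $L^2$, with a rate independent of the mesh (Theorem \ref{th:global}). This closes the gap $\frac12<\theta\le2-\sqrt2$ left in \cite{SK}.
\item Uniformly in $\theta\in[\frac12,1]$, the exact decay rate of the scheme is asymptotic to
\[
\bar\alpha=\min\Big\{\lambda_1,\ \frac{2(2\theta-1)}{k}+\frac{4}{k^2\Lambda_h}\Big\}
\]
as $h,k\to0$ (Theorem \ref{th:rate}); see \eqref{eq:lambda} and \eqref{eq:Lambda} for $\lambda_1$ and $\Lambda_h$. In particular, the Crank--Nicolson rate stays away from zero if and only if $k/h$ stays bounded.
\item Let $s\in(0,1)$. For compatible data in $H^4$, the $L^2$ error of the state is at most $Ce^{-s\bar\alpha t_n}(h^2+(\theta-\frac12)k+k^2)$. For compatible data in $H^5$, the control error obeys the same bound, with $h^2|\log h|^{1/2}$ in place of $h^2$ if $d\ge2$ (Theorem \ref{th:main}). The control is measured in $L^2(\Gamma)$ for $d\le2$ and in $L^{4/3}(\Gamma)$ for $d=3$. The gains are arbitrary, and $h$ and $k$ are not coupled.
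\item These estimates fail for $s>1$ (Theorem \ref{th:sharp1}). For $d=2$ there are a domain, data and meshes for which the order $h^2|\log h|^{1/2}$ is attained (Theorem \ref{th:sharp2}).
\end{itemize}
Domains with corners are not treated, and the error estimates do not cover incompatible data.

We use the following notation and standard facts.
\begin{itemize}
\item The inner products and norms of $L^2(\Omega)$, $H^j(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$, $(\cdot,\cdot)_j$, $(\cdot,\cdot)_\Gamma$ and $\norm\cdot$, $\norm\cdot_j$, $\norm\cdot_\Gamma$. For $d=1$ all spaces on $\Gamma$ are $\mathbb R^2$. We put $V=H^1(\Omega)$ and write $\langle\cdot,\cdot\rangle$ for duality pairings. Further, $Du=\nabla u\cdot\mathbf 1$ and $m=\mathbf n\cdot\mathbf 1$. For a bilinear form $b$ we write $b[u]=b(u,u)$.
\item $L^p_\beta(X)$ is the space of all $u$ with $e^{\beta t}u\in L^p(0,\infty;X)$.
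\item \textbf{Sobolev and trace inequalities.} With $|u|_\sharp=\norm u_{L^6(\Omega)}+\norm u_{L^4(\Gamma)}$,
\begin{equation}\label{eq:sob}
\begin{gathered}
|u|_\sharp\le C\norm u_1,\qquad \norm u_\Gamma^2\le C\norm u\norm u_1,\qquad \norm{\psi u}_1\le C\norm\psi_2\norm u_1,\\
\norm u_{L^{8/3}(\Gamma)}^2+\norm u_{L^3(\Omega)}\norm u_1\le C\norm u^{1/2}\norm u_1^{3/2}.
\end{gathered}
\end{equation}
\item \textbf{Friedrichs' inequality.} $\norm u_1^2\le C(\norm{\nabla u}^2+\norm u_\Gamma^2)$.
\item \textbf{Discrete Gronwall inequality \cite{HR}.} If nonnegative numbers satisfy $kl_n\le\frac12$ and $a_M\le B+k\sum_{n=0}^Ml_na_n$ for all $M$, then $a_M\le B\exp(2k\sum_{n=0}^Ml_n)$.
\item Constants $C,c>0$ may depend on the parameters of the problem, on the constants of the mesh family and, where they occur, on $w_0$, $s$ and $\beta$. They never depend on $h$, $k$, $\theta$ or the time level. ``For small $h$ and $k$'' means for $h\le h_0$ and $k\le k_0$, where $h_0,k_0\le\frac12$ have the same dependence.
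\end{itemize}

Section 2 introduces the scheme and determines its decay rate. Section 3 contains the error analysis, and Section 4 shows that it is sharp. The regularity of the exact solution is proved in the Appendix.

Fix a constant steady state $w_d\ge0$ and put $w=y-w_d$, $w_0=y_0-w_d$. The closed loop system is
\begin{equation}\label{eq:w}
w_t-\nu\Delta w+(w_d+w)Dw=0,\qquad \dn w=v(w):=-\frac1\nu(\kappa w+\gamma w^3),\qquad w(0)=w_0 .
\end{equation}
With arbitrary gains $c_0,c_1,c_2>0$, the coefficients are
\[
\kappa=c_i+w_d,\ \ \gamma=\frac2{9c_i}\ \text{ at }x=i\in\{0,1\}\quad(d=1),\qquad
\kappa=2(c_2+w_d),\ \ \gamma=\frac2{9c_2}\quad(d=2,3).
\]
For $d\le2$ these are the feedback laws of \cite{KP1,KP2,SK}. The weak formulation is $w_t+F(w)=0$ in $V'$, where $F=A+N$ and
\begin{align*}
\langle Au,\phi\rangle&=a(u,\phi):=\nu(\nabla u,\nabla\phi)+w_d(Du,\phi)+(\kappa u,\phi)_\Gamma,\\
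\langle N(u),\phi\rangle&=(uDu,\phi)+(\gamma u^3,\phi)_\Gamma .
\end{align*}
By \eqref{eq:sob}, $F:V\to V'$ is a continuous polynomial of degree three. Put
\[
\kappa_0=\kappa+\frac{w_dm}2-\frac{m^2}{9\gamma},\qquad a_0(u,\phi)=\nu(\nabla u,\nabla\phi)+(\kappa_0u,\phi)_\Gamma .
\]
Since $m^2\le d$, the function $\kappa_0$ is at least $\frac12(c_i+w_d)$, $c_2+w_d$ and $\frac12c_2+w_d$ for $d=1,2,3$, respectively. Hence $a[u]\ge a_0[u]\ge c\norm u_1^2$.

\begin{lemma}\label{le:mono}
For all $u,e\in V$ we have $\langle F(e),e\rangle\ge a_0[e]$ and
\begin{equation}\label{eq:mono}
\langle F(u+e)-F(u),e\rangle\ge c\norm e_1^2-C|u|_\sharp^4\norm e^2 .
\end{equation}
The lower bound in \eqref{eq:mono} also holds for $\langle F'(u)e,e\rangle$.
\end{lemma}
\begin{proof}
We have $(De,e)=\frac12(m,e^2)_\Gamma$ and $(eDe,e)=\frac13(m,e^3)_\Gamma$. Pointwise on $\Gamma$,
\[
\gamma\big((u+e)^3-u^3\big)e+\frac m3e^3\ge\frac\gamma4e^4+\frac m3e^3\ge-\frac{m^2}{9\gamma}e^2 .
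\]
Therefore $\langle F(u+e)-F(u),e\rangle\ge a_0[e]+(D(ue),e)$, and $u=0$ gives the first claim. By \eqref{eq:sob},
\[
|(D(ue),e)|=|(mu,e^2)_\Gamma-(ue,De)|\le C|u|_\sharp\norm e^{1/2}\norm e_1^{3/2},
\]
so \eqref{eq:mono} follows from Young's inequality. For the last claim, replace $e$ by $te$, divide by $t^2$ and let $t\to0$.
\end{proof}

The form $a$ is symmetrized by the classical weight $\omega(x)=\exp(-w_d\,x\cdot\mathbf 1/\nu)$:
\begin{equation}\label{eq:omega}
a(u,\omega\phi)=\nu(\omega\nabla u,\nabla\phi)+(\kappa\omega u,\phi)_\Gamma=:a_\omega(u,\phi).
\end{equation}
With $\norm u_\omega^2=(\omega u,u)$, define
\begin{equation}\label{eq:lambda}
\lambda_0=\min_{0\ne u\in V}\frac{a_0[u]}{\norm u^2}>0,\qquad \lambda_1=\min_{0\ne u\in V}\frac{a_\omega[u]}{\norm u_\omega^2}.
\end{equation}
By \eqref{eq:omega}, $\lambda_1$ is the smallest eigenvalue of $A=F'(0)$. For $\psi=\omega^{1/2}u$, integration by parts gives $a_\omega[u]=a[\psi]+\frac{dw_d^2}{4\nu}\norm\psi^2$. Thus
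\begin{equation}\label{eq:l1l0}
\lambda_1\ge\lambda_0+\frac{d\,w_d^2}{4\nu}.
\end{equation}

Let $w_1=\nu\Delta w_0-(w_d+w_0)Dw_0$. The first two compatibility conditions on $\Gamma$ are
\begin{equation}\label{eq:comp}
\nu\dn w_0+\kappa w_0+\gamma w_0^3=0,\qquad \nu\dn w_1+(\kappa+3\gamma w_0^2)w_1=0 .
\end{equation}
Let $\mathcal D_3$ be the set of $w_0\in H^3(\Omega)$ that satisfy the first condition. For $j=4,5$, let $\mathcal D_j$ be the set of $w_0\in H^j(\Omega)$ that satisfy both. The error analysis rests on the next theorem, which is proved in the Appendix.

\begin{theorem}\label{th:reg}
Let $w_0\in\mathcal D_3$. Then \eqref{eq:w} has a unique solution $w\in H^1_{\rm loc}([0,\infty);V)$. For every $\beta\in(0,\lambda_1)$:
\begin{itemize}
\item[(i)] $w\in L^\infty_\beta(H^3)$, $w_t\in L^\infty_\beta(V)\cap L^2_\beta(H^2)$ and $w_{tt}\in L^2_\beta(L^2)$;
\item[(ii)] if $w_0\in\mathcal D_4$, then $w_t\in L^\infty_\beta(H^2)$, $w_{tt}\in L^2_\beta(V)$ and $w_{ttt}\in L^2_\beta(V')$;
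\item[(iii)] if $w_0\in\mathcal D_5$, then $w_{ttt}\in L^2_\beta(L^2)$.
\end{itemize}
\end{theorem}

\section{Finite Element Analysis.}
Let $V_h\subset V$ be the space of continuous linear elements on a quasi-uniform triangulation that covers $\overline\Omega$ exactly. The cells $K$ have diameters comparable to $h$, and $\dim V_h\le Ch^{-d}$. Cells that meet $\Gamma$ may be curved; on all other cells the functions of $V_h$ are affine. With $I_h$ the nodal interpolant, we assume for $u\in H^2(K)$ and $\chi\in V_h$ that
\begin{equation}\label{eq:mesh}
\begin{gathered}
\norm{u-I_hu}_{L^2(K)}+h\norm{u-I_hu}_{H^1(K)}\le Ch^2\norm u_{H^2(K)},\\
\norm\chi_{H^2(K)}\le C\norm\chi_{H^1(K)},\qquad \norm\chi_1\le Ch^{-1}\norm\chi .
\end{gathered}
\end{equation}
These are standard properties of straight elements and of the exact curved elements of \cite{Be}. For a fixed $\psi\in C^\infty(\overline\Omega)$ they imply the superapproximation estimate (cf.\ \cite{NS})
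\begin{equation}\label{eq:super}
\norm{\psi\chi-I_h(\psi\chi)}+h\norm{\psi\chi-I_h(\psi\chi)}_1\le Ch^2\norm\chi_1,\qquad\chi\in V_h .
\end{equation}
We set
\begin{equation}\label{eq:Lambda}
\Lambda_h=\max_{0\ne\chi\in V_h}\frac{\nu\norm{\nabla\chi}^2}{\norm\chi^2},\qquad
\norm f_*=\max_{0\ne\chi\in V_h}\frac{\langle f,\chi\rangle}{\norm\chi_1}.
\end{equation}
Then $ch^{-2}\le\Lambda_h\le Ch^{-2}$; for the lower bound take a nodal basis function.

The auxiliary projection $R_h:V\to V_h$ is defined by $(u-R_hu,\chi)_1=0$ for all $\chi\in V_h$. Duality with the $H^2$-regular Neumann problem gives
\begin{equation}\label{eq:ritz}
\norm{u-R_hu}+\norm{u-R_hu}_{H^{-1/2}(\Gamma)}\le Ch\norm{u-R_hu}_1,\qquad \norm{u-R_hu}_1\le Ch\norm u_2 ,
\end{equation}
for $u\in V$ and $u\in H^2(\Omega)$, respectively. Put $\ell_h=1$ if $d=1$ and $\ell_h=|\log h|^{1/2}$ if $d=2,3$. The next lemma is a smooth-domain version of the estimates in \cite{APR,PV}. As in \cite{PV}, the dual problem is weighted by the distance to $\Gamma$.

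\begin{lemma}\label{le:bdry}
For $u\in H^3(\Omega)$ and small $h$ we have $\norm{u-R_hu}_\Gamma\le C\ell_hh^2\norm u_3$.
\end{lemma}
\begin{proof}
For $d=1$ this is contained in \eqref{eq:ritz}. Let $d\ge2$, let $\varrho\in C^\infty(\overline\Omega)$ be comparable to $\operatorname{dist}(\cdot,\Gamma)$, and put $\varrho_h=\varrho+h$. For $g\in H^{-1/2}(\Gamma)$, let $z\in V$ solve $(z,\phi)_1=\langle g,\phi\rangle$ for all $\phi\in V$, and put $\zeta=z-R_hz$. We claim that
\begin{equation}\label{eq:two}
\norm{\nabla\zeta}\le Ch\norm g_{H^{1/2}(\Gamma)},\qquad \norm\zeta+\norm{\varrho_h\nabla\zeta}\le Ch\norm g_{H^{-1/2}(\Gamma)} .
\end{equation}
The first bound follows from $H^2$ regularity. For the second, note that $\Delta z=z$. Hence $\varrho z\in H^1_0(\Omega)$ satisfies $\norm{\Delta(\varrho z)}\le C\norm z_1$, and so $\norm{\varrho z}_2\le C\norm z_1$. Together with \eqref{eq:super} for $\varrho R_hz$, this gives $\norm{\varrho\zeta-R_h(\varrho\zeta)}_1\le Ch\norm z_1$. For $\chi\in V_h$, integration by parts and Galerkin orthogonality yield
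\[
(\varrho\zeta,\chi)_1=(\zeta,\varrho\chi-I_h(\varrho\chi))_1+(\zeta,2\nabla\varrho\cdot\nabla\chi+\chi\Delta\varrho)-(\zeta,\chi\,\dn\varrho)_\Gamma .
\]
By \eqref{eq:super} and \eqref{eq:ritz}, the right-hand side is at most $Ch\norm z_1\norm\chi_1$. Thus $\norm{R_h(\varrho\zeta)}_1\le Ch\norm z_1$, and therefore $\norm{\varrho\zeta}_1\le Ch\norm z_1$. Since also $\norm\zeta+h\norm\zeta_1\le Ch\norm z_1$, \eqref{eq:two} is proved.

Interpolating the linear map $g\mapsto\nabla\zeta$ between the two bounds \cite[Theorem 5.5.3]{BL}, we get $\norm{\varrho_h^{1/2}\nabla\zeta}\le Ch\norm g_\Gamma$. Hence
\[
(g,u-R_hu)_\Gamma=(\zeta,u-I_hu)_1\le Ch\norm g_\Gamma\big(\norm{\varrho_h^{-1/2}\nabla(u-I_hu)}+h^2\norm u_2\big).
\]
The weight $\varrho_h$ varies by a bounded factor on each cell. So \eqref{eq:mesh} gives
\[
\norm{\varrho_h^{-1/2}\nabla(u-I_hu)}^2\le Ch^2\sum_{|j|\le2}\int_\Omega\frac{|\partial^ju|^2}{\varrho+h}\,dx\le Ch^2|\log h|\,\norm u_3^2 .
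\]
In the last step we used the trace inequality on the surfaces parallel to $\Gamma$ and integrated in the normal direction. Now take $g=u-R_hu$.
\end{proof}

\subsection{Fully Discrete Scheme.}
Let $t_n=nk$ and $\theta\in[\frac12,1]$. For any sequence put $\dt X^n=(X^{n+1}-X^n)/k$ and $X^{n+\theta}=\theta X^{n+1}+(1-\theta)X^n$. Given $W^0\in V_h$, the scheme of \cite{SK} seeks $W^{n+1}\in V_h$ with
\begin{equation}\label{eq:scheme}
(\dt W^n,\chi)+\langle F(W^{n+\theta}),\chi\rangle=0\qquad\forall\chi\in V_h,\quad n\ge0 .
\end{equation}
The discrete control is $v(W^n)$. The stability function of the method is $r(z)=\frac{1-(1-\theta)z}{1+\theta z}$. We begin with a global bound, by an argument of the type used for one-leg methods for stiff equations \cite{HW}.

\begin{theorem}\label{th:global}
Let $V_h$ be any finite dimensional subspace of $V$, let $k>0$ and $\theta\in[\frac12,1]$. Every solution of \eqref{eq:scheme} tends to zero and satisfies
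\[
\norm{W^n}\le\rho_0^n\norm{W^0},\qquad \rho_0=\max\Big\{|r(k\lambda_0)|,\frac{1-\theta}\theta\Big\}\le1 .
\]
If $\theta>\frac12$, then $\rho_0<1$.
\end{theorem}
\begin{proof}
The choice $\chi=W^{n+\theta}$ and Lemma \ref{le:mono} give
\begin{equation}\label{eq:energy}
(\dt W^n,W^{n+\theta})+a_0[W^{n+\theta}]\le0 .
\end{equation}
Hence $(W^{n+1}-W^n+k\lambda_0W^{n+\theta},W^{n+\theta})\le0$. With $r_0=r(k\lambda_0)$ and $r_\infty=-(1-\theta)/\theta$, this reads $(W^{n+1}-r_0W^n,W^{n+1}-r_\infty W^n)\le0$, that is,
\[
\norm{W^{n+1}-\tfrac12(r_0+r_\infty)W^n}\le\tfrac12|r_0-r_\infty|\,\norm{W^n}.
\]
Thus $\norm{W^{n+1}}\le\rho_0\norm{W^n}$. The claims on $\rho_0$ follow from $r_\infty<r_0<1$.

Since $(\dt W^n,W^{n+\theta})\ge\frac12\dt\norm{W^n}^2$, summation of \eqref{eq:energy} shows that $W^{n+\theta}\to0$. As $V_h$ is finite dimensional, \eqref{eq:scheme} then gives $\dt W^n\to0$. So $W^n=W^{n+\theta}-\theta k\dt W^n\to0$.
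\end{proof}

The precise rate is governed by
\begin{equation}\label{eq:mu}
\mu=\frac{2(2\theta-1)}k+\frac4{k^2\Lambda_h},\qquad \bar\alpha=\min\{\lambda_1,\mu\}.
\end{equation}
Until the end of Section 3 we fix $s\in(0,1)$ and put
\[
\alpha=s\bar\alpha,\qquad s_1=\tfrac12(1+s),\qquad p_n=e^{2\alpha t_n},\qquad \bar p_n=(1-\theta)p_{n+1}+\theta p_n .
\]

\begin{lemma}\label{le:weight}
Let $k$ be small. For every nonnegative symmetric bilinear form $b$ and every sequence $X^n$,
\[
\frac{p_{n+1}b[X^{n+1}]-p_nb[X^n]}{k\bar p_n}\le2b(X^{n+\theta},\dt X^n)+2s_1\lambda_1b[X^{n+\theta}]+\frac{2s_1}{\Lambda_h}b[\dt X^n].
\]
\end{lemma}
\begin{proof}
Let $\alpha_k=(p_{n+1}-p_n)/(2k\bar p_n)$. Then $\alpha_k\le\alpha e^{2\lambda_1k}\le s_1\bar\alpha$ for small $k$. The left-hand side equals
\begin{align*}
&\dt b[X^n]+2\alpha_k\big(\theta b[X^{n+1}]+(1-\theta)b[X^n]\big)\\
&\quad=2b(X^{n+\theta},\dt X^n)+2\alpha_kb[X^{n+\theta}]+\big(2\alpha_k\theta(1-\theta)k^2-(2\theta-1)k\big)b[\dt X^n].
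\end{align*}
Finally, $2\alpha_k\theta(1-\theta)k^2\le\frac12s_1\mu k^2=s_1(2\theta-1)k+2s_1/\Lambda_h$.
\end{proof}

The next lemma is the basic stability estimate. Although $\omega V_h\not\subset V_h$, the symmetrization \eqref{eq:omega} survives discretization up to a relative error $O(h)$.

\begin{lemma}\label{le:lin}
Let $h$ and $k$ be small, and let $U^n\in V_h$ satisfy $(\dt U^n,\chi)+a(U^{n+\theta},\chi)=\langle f^n,\chi\rangle$ for all $\chi\in V_h$. Then, for all $M\ge1$,
\[
p_M\norm{U^M}^2+k\sum_{n=0}^{M-1}p_n\norm{U^{n+\theta}}_1^2\le C\norm{U^0}^2+Ck\sum_{n=0}^{M-1}p_n\norm{f^n}_*^2 .
\]
\end{lemma}
\begin{proof}
Let $P_h$ be the $L^2$ projection onto $V_h$, and let $\phi\in V_h$. By \eqref{eq:super} and the inverse inequality, $\norm{P_h(\omega\phi)-\omega\phi}_1\le Ch\norm\phi_1$. Choose $\chi=P_h(\omega\phi)$. Since $\dt U^n\in V_h$, \eqref{eq:omega} gives
\begin{equation}\label{eq:sym}
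(\omega\dt U^n,\phi)+a_\omega(U^{n+\theta},\phi)=\langle g^n,\phi\rangle,\qquad \norm{g^n}_*\le C\norm{f^n}_*+Ch\norm{U^{n+\theta}}_1 .
\end{equation}

We next locate the eigenvalues of $a_\omega$ on $V_h$ relative to $\norm\cdot_\omega$. For $\psi=I_h(\omega^{1/2}\phi)$ we have $\norm{\omega^{1/2}\phi-\psi}+h\norm{\omega^{1/2}\phi-\psi}_1\le Ch\norm\phi$. Therefore
\[
\nu^{1/2}\norm{\nabla\phi}_\omega\le\nu^{1/2}\norm{\nabla\psi}+C\norm\phi\le\Lambda_h^{1/2}\norm\psi+C\norm\phi\le(1+Ch)\Lambda_h^{1/2}\norm\phi_\omega .
\]
Also $\norm\phi_\Gamma^2\le Ch^{-1}\norm\phi^2\le Ch\Lambda_h\norm\phi^2$. So all eigenvalues $\lambda$ lie in $[\lambda_1,\Lambda']$ with $\Lambda'=(1+Ch)\Lambda_h$. From $(\lambda-\lambda_1)(\Lambda'-\lambda)\ge0$ we get $\lambda_1+\lambda^2/\Lambda'\le(1+\lambda_1/\Lambda')\lambda$. Hence
\begin{equation}\label{eq:ends}
\lambda_1+\lambda^2/\Lambda_h\le(1+Ch)\lambda .
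\end{equation}

Expand \eqref{eq:sym} in an eigenbasis that is orthonormal for $\norm\cdot_\omega$. A coefficient $u^n$ with eigenpair $(\lambda,\phi)$ satisfies $\dt u^n=g-\lambda Y$, where $Y=u^{n+\theta}$ and $g=\langle g^n,\phi\rangle$. By Lemma \ref{le:weight}, \eqref{eq:ends} and $s_1<1$, for small $h$,
\[
\frac{p_{n+1}|u^{n+1}|^2-p_n|u^n|^2}{k\bar p_n}\le2Y(g-\lambda Y)+2s_1\lambda_1Y^2+\frac{2s_1}{\Lambda_h}(g-\lambda Y)^2\le-c\lambda Y^2+C\frac{g^2}\lambda .
\]
The sums of $\lambda Y^2$ and $g^2/\lambda$ over the eigenbasis are comparable to $\norm{U^{n+\theta}}_1^2$ and $\norm{g^n}_*^2$. Sum over the eigenbasis and over $n$. For small $h$, the term $Ch^2\norm{U^{n+\theta}}_1^2$ coming from \eqref{eq:sym} is absorbed on the left.
\end{proof}

\subsection{Existence and Uniqueness.}
\begin{lemma}\label{le:exist}
Given $W^n\in V_h$ and $k>0$, equation \eqref{eq:scheme} has a solution. There is $c>0$ such that a solution with $k\norm{W^{n+\theta}}_1^4\le c$ is the only one.
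\end{lemma}
\begin{proof}
The unknown $U=W^{n+\theta}$ solves $(U-W^n,\chi)+\theta k\langle F(U),\chi\rangle=0$. For $\chi=U$ and $\norm U>\norm{W^n}$, the left-hand side is positive by Lemma \ref{le:mono}. So a solution exists by Brouwer's theorem, as in \cite{SK}. If $U+e$ is another solution, \eqref{eq:mono} gives $\norm e^2\le Ck\norm U_1^4\norm e^2$.
\end{proof}

\subsection{The Exact Decay Rate.}
Let $\alpha_*=\alpha_*(h,k,\theta)$ be the supremum of all $\alpha'\ge0$ such that $e^{\alpha't_n}\norm{W^n}$ is bounded for every solution of \eqref{eq:scheme}. The bound is allowed to depend on the solution and on $h$, $k$ and $\theta$.

\begin{theorem}\label{th:rate}
Let $s\in(0,1)$. For small $h$ and $k$ and all $\theta\in[\frac12,1]$,
\[
s\bar\alpha\le\alpha_*\le\bar\alpha/s .
\]
Moreover, for each $\alpha'>\alpha_*$ there is a nonempty open cone in $V_h$ such that $e^{\alpha't_n}\norm{W^n}\to\infty$ for all sufficiently small $W^0$ in this cone.
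\end{theorem}
\begin{proof}
Define $A_h$ on $V_h$ by $(A_hu,\chi)=a(u,\chi)$, and let $\rho$ be the spectral radius of $B=r(kA_h)$. Lemma \ref{le:lin} with $f^n=0$ gives $\rho\le e^{-s\bar\alpha k}$. We first show that $\rho\ge e^{-\bar\alpha k/s}$, and then that $\alpha_*=-k^{-1}\log\rho$.

\emph{The case $\mu\ge\lambda_1$.} The operators $A_h^{-1}P_h$ converge in norm on $L^2(\Omega)$ to the compact operator $A^{-1}$. So $A_h$ has an eigenvalue $z_h\to\lambda_1$ \cite{Os}. Then $-k^{-1}\log|r(kz_h)|\to\lambda_1$ as $h,k\to0$, uniformly in $\theta$.

\emph{The case $\mu<\lambda_1$.} We need an eigenvalue of $A_h$ whose modulus is close to $\Lambda_h$. General results of this kind are in \cite{Ka}; here a trace argument suffices. Write $A_h=S+E$ with $(Su,\chi)=\nu(\nabla u,\nabla\chi)$. By \eqref{eq:sob} and \eqref{eq:mesh}, the $L^2$ operator norm of $E$ is at most $Ch^{-1}\le Ch\Lambda_h$.

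Let $N_h=\dim V_h$ and $q=\lfloor c'/h\rfloor$, with $c'>0$ to be fixed, and let $|\cdot|_q$ be the Schatten norm. For small $h$ we have $N_h^{1/q}\le2$. Hence $|E|_q\le Ch\Lambda_h\le Ch|S|_q$, with $C$ independent of $c'$. Expanding $(S+E)^q$ and using H\"older's inequality for Schatten norms, we obtain
\[
|\operatorname{tr}A_h^q-\operatorname{tr}S^q|\le(|S|_q+|E|_q)^q-|S|_q^q\le(e^{Cc'}-1)\operatorname{tr}S^q\le\tfrac12\operatorname{tr}S^q
\]
if $c'$ is small. Thus $\operatorname{tr}A_h^q\ge\frac12\Lambda_h^q$, and $A_h$ has an eigenvalue $z$ with
\[
|z|\ge(2N_h)^{-1/q}\Lambda_h\ge(1-Ch|\log h|)\Lambda_h .
\]
Since $|r(kz)|\ge((1-\theta)k|z|-1)/(\theta k|z|+1)$ and $\theta\ge\frac12$,
\[
1-\rho\le1-|r(kz)|\le2(2\theta-1)+\frac4{k|z|}\le(1+Ch|\log h|)k\mu .
\]
As $k\mu\le k\lambda_1$, this gives $\rho\ge e^{-\mu k/s}$ for small $h$ and $k$.

\emph{Passage to the nonlinear scheme.} Fix $h$, $k$ and $\theta$. By the implicit function theorem, a step of \eqref{eq:scheme} with $W^n$ and $W^{n+1}$ near zero has the form $W^{n+1}=T(W^n)$, where $T$ is smooth, $T(0)=0$ and $T'(0)=B$. By Theorem \ref{th:global}, every solution is eventually an orbit of $T$, and a solution with small $W^0$ is such an orbit from the start.

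Split $V_h=E_1\oplus E_2$ into $B$-invariant subspaces, where $E_1$ belongs to the eigenvalues of modulus $\rho$. For small $\epsilon>0$ we have $\rho+2\epsilon<1$, and there are norms on $E_1$ and $E_2$ with
\[
(\rho-\epsilon)|x_1|\le|Bx_1|\le(\rho+\epsilon)|x_1|,\qquad |Bx_2|\le(\rho-3\epsilon)|x_2| .
\]
Put $|x|=\max\{|x_1|,|x_2|\}$. On a small ball $|T(x)-Bx|\le\epsilon|x|$, and hence $|T(x)|\le(\rho+2\epsilon)|x|$. If in addition $|x_1|\ge|x_2|$, then $|T(x)_1|\ge(\rho-2\epsilon)|x|\ge|T(x)_2|$. So every solution is $O((\rho+2\epsilon)^n)$, while small data in the cone $\{|x_1|>|x_2|\}$ give $|W^n|\ge(\rho-2\epsilon)^n|W^0|$. Since $\epsilon$ is arbitrary, both assertions follow.
\end{proof}

\section{Error Analysis.}
Let $w$ be the solution from Theorem \ref{th:reg}, and let $W^n$ be any solution of \eqref{eq:scheme} with
\begin{equation}\label{eq:start}
\norm{W^0-R_hw_0}_1\le h^2 .
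\end{equation}
A superscript $n$ on a function of $t$ denotes its value at $t_n$. We put
\[
\tw=R_hw,\quad \eta=w-\tw,\quad \xi^n=W^n-\tw^n,\quad Y^n=\xi^{n+\theta},\qquad \eps=h^2+(\theta-\tfrac12)k+k^2 .
\]
Then $w^n-W^n=\eta^n-\xi^n$. From \eqref{eq:scheme} and $w_t=-F(w)$ we obtain, for $\chi\in V_h$,
\begin{equation}\label{eq:err}
(\dt\xi^n,\chi)+\langle F(\tw^{n+\theta}+Y^n)-F(\tw^{n+\theta}),\chi\rangle=-(\tau^n,\chi)-\langle\sigma^n,\chi\rangle,
\end{equation}
where
\[
\tau^n=\dt\tw^n-\theta w_t^{n+1}-(1-\theta)w_t^n,\qquad \sigma^n=F(\tw^{n+\theta})-\theta F(w^{n+1})-(1-\theta)F(w^n).
\]
Fix $\beta\in(s\lambda_1,\lambda_1)$, so that $\beta-\alpha\ge c$.

\begin{lemma}\label{le:cons}
If $w_0\in\mathcal D_4$, then
\begin{equation}\label{eq:cons1}
\sup_ne^{2\beta t_n}\norm{\sigma^n}_*^2+k\sum_{n\ge0}e^{2\beta t_n}\big(\norm{\tau^n}_*^2+\norm{\sigma^n}_*^2\big)\le C\eps^2 .
\end{equation}
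If $w_0\in\mathcal D_5$, then also
\begin{equation}\label{eq:cons2}
k\sum_{n\ge0}e^{2\beta t_n}\big(\norm{\tau^n}^2+\norm{\dt\sigma^n}_*^2\big)\le C\eps^2 .
\end{equation}
If $w_0\in\mathcal D_3$, both estimates hold with $h^2+k$ in place of $\eps$.
\end{lemma}
\begin{proof}
Write
\[
\tau^n=-\dt\eta^n-(\theta-\tfrac12)(w_t^{n+1}-w_t^n)+\big(\dt w^n-\tfrac12(w_t^{n+1}+w_t^n)\big).
\]
The last bracket is the error of the trapezoidal rule for the mean value of $w_t$. Hence, for $X=L^2(\Omega)$ or $X=V'$,
\[
\norm{\tau^n}_X\le\frac Ck\int_{t_n}^{t_{n+1}}\big(h^2\norm{w_t}_2+(\theta-\tfrac12)k\norm{w_{tt}}+k^2\norm{w_{ttt}}_X\big)dt .
\]
The last two terms of the integrand may also be replaced by $k\norm{w_{tt}}$. The Cauchy--Schwarz inequality and Theorem \ref{th:reg} give all claims on $\tau^n$.

Next, $\sigma^n=\theta S(t_{n+1})+(1-\theta)S(t_n)+G^n$, where $S=F(\tw)-F(w)$ and
\[
G^n=F(\tw^{n+\theta})-\theta F(\tw^{n+1})-(1-\theta)F(\tw^n).
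\]
Since $F$ is a cubic polynomial,
\begin{align}
S&=-F'(w)\eta+\tfrac12F''(w)(\eta,\eta)-\tfrac16F'''(\eta,\eta,\eta),\label{eq:S}\\
G^n&=-\tfrac12\theta(1-\theta)k^2\,F''\big(\tw^n+\tfrac{1+\theta}3k\dt\tw^n\big)(\dt\tw^n,\dt\tw^n).\label{eq:G}
\end{align}
For $\chi\in V_h$, the definition of $R_h$ and integration by parts give
\begin{equation}\label{eq:S1}
\langle F'(w)\eta,\chi\rangle=-\big(\eta,\nu\chi+(w_d+w)D\chi\big)+\big(\eta,(m(w_d+w)+\kappa+3\gamma w^2)\chi\big)_\Gamma .
\end{equation}
We estimate the boundary term by the duality of $H^{-1/2}(\Gamma)$ and $H^{1/2}(\Gamma)$. By \eqref{eq:ritz}, \eqref{eq:sob} and the boundedness of $\norm w_2$, the right-hand side of \eqref{eq:S1} is at most $Ch^2\norm w_2\norm\chi_1$. The other terms in \eqref{eq:S} are bounded in $V'$ by $C\norm\eta_1^2$. The same estimates apply to the time derivatives of \eqref{eq:S} and \eqref{eq:S1}, because $\eta_t=w_t-R_hw_t$. Thus
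\[
\norm S_*\le Ch^2\norm w_2,\qquad \norm{S_t}_*\le Ch^2\norm{w_t}_2 .
\]

Take $\beta'\in(\beta,\lambda_1)$. As $R_h$ is a contraction on $V$, we have $\norm{\dt\tw^n}_1\le Ce^{-\beta't_n}$. So \eqref{eq:G} gives $\norm{G^n}_*\le Ck^2e^{-\beta't_n}$, and hence $\norm{\dt G^n}_*\le Cke^{-\beta't_n}$. If $w_0\in\mathcal D_4$, taking differences in \eqref{eq:G} gives the better bound
\[
\norm{\dt G^n}_*\le Ck^2\Big(e^{-\beta't_n}+\frac1k\int_{t_n}^{t_{n+2}}\norm{w_{tt}}_1\,dt\Big).
\]
The claims on $\sigma^n$ now follow from Theorem \ref{th:reg}.
\end{proof}

\begin{lemma}\label{le:L2}
Let $w_0\in\mathcal D_4$, and let $h$ and $k$ be small. Then
\[
\sup_np_n\norm{\xi^n}^2+k\sum_{n\ge0}p_n\norm{Y^n}_1^2\le C\eps^2,\qquad \sup_n\norm{Y^n}_1^2\le C(h^2+k).
\]
\end{lemma}
\begin{proof}
We first argue without weights. Choose $\chi=Y^n$ in \eqref{eq:err}. By \eqref{eq:mono} and $\norm{\tw^{n+\theta}}_1\le Ce^{-\beta t_n}$,
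\[
\dt\norm{\xi^n}^2+c\norm{Y^n}_1^2\le Ce^{-\beta t_n}\big(\norm{\xi^n}^2+\norm{\xi^{n+1}}^2\big)+C\norm{\tau^n}_*^2+C\norm{\sigma^n}_*^2 .
\]
No bound on $W^n$ was needed here. Gronwall's inequality, \eqref{eq:start} and \eqref{eq:cons1} give
\begin{equation}\label{eq:crude}
\sup_n\norm{\xi^n}^2+k\sum_{n\ge0}\norm{Y^n}_1^2\le C\eps^2 .
\end{equation}
With the inverse inequality and $\eps\le2(h^2+k)$, it follows that
\[
\norm{Y^n}_1^2\le C\eps^2\min\{h^{-2},k^{-1}\}\le C(h^2+k).
\]

Now apply Lemma \ref{le:lin} to $\xi^n$ with $f^n=-\tau^n-\sigma^n-N(\tw^{n+\theta}+Y^n)+N(\tw^{n+\theta})$. Since $N'(0)=0$,
\[
\norm{N(\tw^{n+\theta}+Y^n)-N(\tw^{n+\theta})}_*^2\le C\big(e^{-2\beta t_n}+h^2+k\big)\norm{Y^n}_1^2 .
\]
Therefore
\[
p_M\norm{\xi^M}^2+k\sum_{n<M}p_n\norm{Y^n}_1^2\le C\eps^2+Ck\sum_{n<M}\big(e^{-2\beta t_n}+h^2+k\big)p_n\norm{Y^n}_1^2 .
\]
For small $h$ and $k$ and a fixed large $t_0'$, the terms with $t_n\ge t_0'$ are absorbed on the left. By \eqref{eq:crude}, the remaining terms add up to at most $Ce^{2\lambda_1t_0'}\eps^2$.
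\end{proof}

The control requires an $H^1$ estimate at the time levels $t_n$. The cubic boundary term evaluated at $W^{n+\theta}$ has no exact discrete chain rule. We therefore linearize at the exact solution, and estimate the remainder by using the inverse inequalities in space and in time together.

\begin{lemma}\label{le:H1}
Let $w_0\in\mathcal D_5$, and let $h$ and $k$ be small. Then $\sup_np_n\norm{\xi^n}_1^2\le C\eps^2$.
\end{lemma}
\begin{proof}
Let $b_n(u,\phi)=\nu(\nabla u,\nabla\phi)+((\kappa+3\gamma(w^n)^2)u,\phi)_\Gamma$. The forms $b_n[u]$ are uniformly equivalent to $\norm u_1^2$. By Theorem \ref{th:reg}(i), \eqref{eq:sob} and \eqref{eq:mesh}, for $u\in V$ and $\chi\in V_h$,
\begin{equation}\label{eq:bn}
|b_{n+1}[u]-b_n[u]|\le Cke^{-\beta t_n}\norm u_1^2,\qquad b_n[\chi]\le(1+Ch)\Lambda_h\norm\chi^2 .
\end{equation}
Put $Q^n=F(\tw^{n+\theta}+Y^n)-F(\tw^{n+\theta})-F'(w^n)Y^n$. Then \eqref{eq:err} becomes
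\begin{equation}\label{eq:err2}
(\dt\xi^n,\chi)+b_n(Y^n,\chi)=-\big(\tau^n+D((w_d+w^n)Y^n),\chi\big)-\langle\sigma^n+Q^n,\chi\rangle .
\end{equation}
Here $\norm{D((w_d+w^n)Y^n)}\le C\norm{Y^n}_1$. Since $\norm{Y^n}_1\le C$ and $\norm{\tw^{n+\theta}-w^n}_1\le C(h+k)e^{-\beta t_n}$,
\begin{equation}\label{eq:Q}
\norm{Q^n}_*\le C(h+k)e^{-\beta t_n}\norm{Y^n}_1+C\norm{Y^n}_1^2 .
\end{equation}

Apply Lemma \ref{le:weight} with $b=b_n$, and insert \eqref{eq:err2} with $\chi=\dt\xi^n$. By \eqref{eq:bn}, the coefficient of $\norm{\dt\xi^n}^2$ is at most $-2+2s_1(1+Ch)\le-c$. Young's inequality gives
\[
\frac{p_{n+1}b_n[\xi^{n+1}]-p_nb_n[\xi^n]}{k\bar p_n}+c\norm{\dt\xi^n}^2\le C\norm{Y^n}_1^2+C\norm{\tau^n}^2-2\langle\sigma^n+Q^n,\dt\xi^n\rangle .
\]
Set
\[
X_M^2=\max_{n\le M}p_n\norm{\xi^n}_1^2,\qquad Z_M^2=k\sum_{n<M}p_n\norm{\dt\xi^n}^2 .
\]
Multiply by $k\bar p_n$ and sum. By \eqref{eq:start}, \eqref{eq:cons2}, \eqref{eq:bn} and Lemma \ref{le:L2},
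\begin{equation}\label{eq:H1sum}
p_M\norm{\xi^M}_1^2+Z_M^2\le C\eps^2+Ck\sum_{n\le M}e^{-\beta t_n}X_n^2+C|I_1|+C|I_2|,
\end{equation}
where $I_1=k\sum_{n<M}\bar p_n\langle\sigma^n,\dt\xi^n\rangle$ and $I_2=k\sum_{n<M}\bar p_n\langle Q^n,\dt\xi^n\rangle$.

For $I_1$, summation by parts gives
\[
I_1=\bar p_{M-1}\langle\sigma^{M-1},\xi^M\rangle-\bar p_0\langle\sigma^0,\xi^0\rangle-k\sum_{n<M-1}\langle\dt(\bar p_n\sigma^n),\xi^{n+1}\rangle .
\]
By Lemma \ref{le:cons}, the Cauchy--Schwarz inequality and $\beta-\alpha\ge c$,
\[
|I_1|\le CX_M\Big(\sup_ne^{\alpha t_n}\norm{\sigma^n}_*+k\sum_{n\ge0}e^{\alpha t_n}\big(\norm{\sigma^n}_*+\norm{\dt\sigma^n}_*\big)\Big)\le C\eps X_M .
\]

For $I_2$, we use that for $n<M$
\[
h\norm{\dt\xi^n}_1\le C\norm{\dt\xi^n},\qquad k\norm{\dt\xi^n}_1\le2p_n^{-1/2}X_M,\qquad h\norm{Y^n}_1\le C\norm{Y^n}\le C\eps .
\]
By Lemma \ref{le:L2}, the first term in \eqref{eq:Q} contributes at most
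\[
Ck\sum_{n<M}e^{-\beta t_n}\norm{Y^n}_1\big(p_n\norm{\dt\xi^n}+p_n^{1/2}X_M\big)\le C\eps(Z_M+X_M).
\]
For the second term we have
\[
(h^2+k)\norm{Y^n}_1^2\norm{\dt\xi^n}_1\le C\eps\norm{Y^n}_1\norm{\dt\xi^n}+2X_M\norm{Y^n}_1^2 .
\]
So it contributes at most $C\eps^2(h^2+k)^{-1}(Z_M+X_M)$. Since $\eps\le2(h^2+k)$, we conclude that $|I_2|\le C\eps(Z_M+X_M)$.

Insert these bounds in \eqref{eq:H1sum} and absorb $Z_M$. The remaining right-hand side is nondecreasing in $M$, so it bounds $X_M^2$. Young's inequality gives $X_M^2\le C\eps^2+Ck\sum_{n\le M}e^{-\beta t_n}X_n^2$, and Gronwall's inequality completes the proof.
\end{proof}

We can now state the main result. Let $\mathcal U=L^2(\Gamma)$ if $d\le2$ and $\mathcal U=L^{4/3}(\Gamma)$ if $d=3$.

\begin{theorem}\label{th:main}
Let the meshes be as in Section 2, let $s\in(0,1)$, and let $\bar\alpha$ be given by \eqref{eq:mu}. For $w_0\in\mathcal D_3$ there are $C,h_0,k_0>0$ with the following property. If $h\le h_0$, $k\le k_0$, $\theta\in[\frac12,1]$ and $W^0$ satisfies \eqref{eq:start}, then \eqref{eq:scheme} has a unique solution, and for all $n\ge0$:
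\begin{itemize}
\item[(a)] If $w_0\in\mathcal D_4$, then
\[
\norm{w(t_n)-W^n}\le Ce^{-s\bar\alpha t_n}\big(h^2+(\theta-\tfrac12)k+k^2\big).
\]
\item[(b)] If $w_0\in\mathcal D_5$, then the same bound holds for $\norm{R_hw(t_n)-W^n}_1$, and
\[
\norm{w(t_n)-W^n}_\Gamma+\norm{v(w(t_n))-v(W^n)}_{\mathcal U}\le Ce^{-s\bar\alpha t_n}\big(\ell_hh^2+(\theta-\tfrac12)k+k^2\big).
\]
\item[(c)] For every $w_0\in\mathcal D_3$, the estimates in (a) and (b) hold with $k$ in place of $(\theta-\frac12)k+k^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{le:L2}, \eqref{eq:ritz} and Theorem \ref{th:reg}.

The first claim in (b) is Lemma \ref{le:H1}. Let $e^n=\eta^n-\xi^n$. By Lemmas \ref{le:bdry} and \ref{le:H1} and \eqref{eq:ritz},
\[
\norm{e^n}_\Gamma\le Cp_n^{-1/2}(\ell_hh^2+\eps),\qquad \norm{e^n}_1\le Cp_n^{-1/2}(h+\eps).
\]
As $w$ is bounded, $|v(w^n)-v(W^n)|\le C(|e^n|+|e^n|^3)$ on $\Gamma$. The trace maps $V$ into $L^6(\Gamma)$ for $d\le2$ and into $L^4(\Gamma)$ for $d=3$. Hence $\norm{|e^n|^3}_{\mathcal U}\le C\norm{e^n}_1^3\le Cp_n^{-1/2}\eps$, which proves (b).

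The data and $\eps$ enter the proofs of Lemmas \ref{le:L2} and \ref{le:H1} only through Theorem \ref{th:reg}(i), \eqref{eq:cons1}, \eqref{eq:cons2} and $h^2\le\eps\le2(h^2+k)$. By Lemma \ref{le:cons} they therefore hold for $w_0\in\mathcal D_3$ with $h^2+k$ in place of $\eps$. This gives (c). In all cases $\norm{W^{n+\theta}}_1\le C$, so uniqueness for small $k$ follows from Lemma \ref{le:exist} by induction on $n$.
\end{proof}

\begin{remark}
If $\theta\ge\frac12+\frac14\lambda_1k$, then $\bar\alpha=\lambda_1$ on every mesh. This includes each fixed $\theta>\frac12$ once $k$ is small. The choice $\theta=\frac12+\frac14\lambda_1k$ gives second order in time together with any decay rate below $\lambda_1$.
\end{remark}

\section{Sharpness of the Estimates.}
We first show that the exponent in Theorem \ref{th:main} cannot be increased.

\begin{theorem}\label{th:sharp1}
Let $s>1$ and $\theta\in[\frac12,1]$, and let $h$ and $k$ be small. There are $w_0\in C_c^\infty(\Omega)\subset\mathcal D_5$ and $W^0$ satisfying \eqref{eq:start} such that
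\[
e^{s\bar\alpha t_n}\norm{w(t_n)-W^n}\to\infty\qquad(n\to\infty).
\]
If $s\bar\alpha<\lambda_1$, one can take $W^0=R_hw_0$ with $\norm{w_0}_5$ arbitrarily small.
\end{theorem}
\begin{proof}
By Theorem \ref{th:rate}, $s\bar\alpha>\alpha_*$ for small $h$ and $k$. For the first claim, take $w_0=0$ and a small $W^0$ in the cone of that theorem.

If $s\bar\alpha<\lambda_1$, then $e^{s\bar\alpha t}\norm{w(t)}$ is bounded by Theorem \ref{th:reg}. So it suffices to show that $R_hC_c^\infty(\Omega)=V_h$, and then to scale down a preimage of a point of the cone. Suppose that $\chi\in V_h$ is $H^1$-orthogonal to $R_hC_c^\infty(\Omega)$. Then $\Delta\chi=\chi$ in the sense of distributions, so $\chi$ is analytic in $\Omega$. On an interior cell $\chi$ is affine, so $\chi=\Delta\chi=0$ there. Hence $\chi=0$.
\end{proof}

For $\theta=\frac12$ the quantity $\mu$ is comparable to $h^2/k^2$. So no decay rate independent of $h$ and $k$ exists when $h/k\to0$. The unconditional exponential estimates in the original version of \cite{SK} thus fail at $\theta=\frac12$, and the range $\theta>\frac12$ in Theorem \ref{th:global} is optimal.

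\begin{example}
On a uniform mesh of $(0,1)$ we have $\Lambda_h=12\nu/h^2$, attained by alternating nodal values. Hence
\[
\bar\alpha=\min\Big\{\lambda_1,\ \frac{2(2\theta-1)}k+\frac{h^2}{3\nu k^2}\Big\}.
\]
For the Crank--Nicolson scheme, $\bar\alpha=\lambda_1$ exactly when $k\le h/\sqrt{3\nu\lambda_1}$. For the parameters $\nu=0.1$ and $w_d=1$ of the first example in \cite{SK}, \eqref{eq:l1l0} gives $\lambda_1>2.5$. The rates obtained in \cite{SK} do not exceed $\nu/2=0.05$.
\end{example}

We turn to the logarithm. That a logarithm is needed in the maximum norm error of linear elements was shown by Haverkamp \cite{Ha}. For the $L^2(\Gamma)$ norm we compare two meshes with the same stiffness matrix.

\begin{theorem}\label{th:sharp2}
Let $d=2$ and $\Omega\cap\big((-6,6)\times(-4,4)\big)=(-6,6)\times(0,4)$. There are $w_0\in\mathcal D_5\cap C^\infty(\overline\Omega)$, a time $t_*>0$ and a family of meshes as in Section 2, with $h=2^{-L}$ and $L\to\infty$, such that the following holds. If $W^0=R_hw_0$, $t_n=t_*$ and $(\theta-\frac12)k+k^2\le h^2$, then for large $L$
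\[
\norm{v(w(t_n))-v(W^n)}_\Gamma\ge ch^2|\log h|^{1/2}.
\]
\end{theorem}
\begin{proof}
\emph{The data.} Let $B=[-4,4]\times[0,2]$. Choose $\varphi_1\in C_c^\infty(-6,6)$ equal to one on $[-4,4]$, and $\varphi_2\in C_c^\infty(-4,4)$ equal to one on $[-2,2]$. Put
\[
w_0=\varphi_1(x_1)\varphi_2(x_2)\Big(x_2^2+\frac{\kappa+w_d}{3\nu}x_2^3\Big).
\]
Then $w_0=\dn w_0=0$ on $\Gamma$, and $w_1=2\varphi_1(x_1)(\nu+\kappa x_2)+O(x_2^2)$. So \eqref{eq:comp} holds. Also $\Delta w_0\ge2$ on $B$. By Theorem \ref{th:reg} and interpolation, $w_t$ and $\nabla w$ are continuous in time with values in $H^{3/2}(\Omega)\subset C(\overline\Omega)$. Hence $\nu\Delta w=w_t+(w_d+w)Dw$ is continuous on $\overline\Omega\times[0,\infty)$. Fix $t_*>0$ such that $u=w(t_*)$ satisfies $\Delta u\ge1$ on $B$.

\emph{A test function.} Let $J=\lfloor L/3\rfloor$, and let $\psi\in C_c^\infty((-4,4)\times(-2,2))$ equal one on $[-\pi,\pi]\times[0,1]$. Put
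\[
z=\psi Z,\qquad Z=\sum_{j=1}^J2^{-j}e^{-2^jx_2}\cos(2^jx_1).
\]
The function $Z$ is harmonic, and on $B$
\begin{equation}\label{eq:z}
|z|\le C,\qquad |\nabla^iz|\le Ch^{-(i-1)/3}\ \ (i=2,3,4),\qquad |\Delta z|\le C+C\sum_{j=1}^Je^{-2^jx_2}.
\end{equation}
Testing with $\sin(2^jx_1)$ gives $\int_{-\pi}^\pi|\partial_1\partial_2Z|\,dx_1\ge\pi2^je^{-2}$ for $2^{-j}<x_2<2^{1-j}$. Divide $B$ into squares $Q$ of side $h$, and put $d_Q=\int_Q\partial_1\partial_2z\,dx$. By \eqref{eq:z},
\begin{equation}\label{eq:dQ}
\sum_Q|d_Q|\ge\int_B|\partial_1\partial_2z|\,dx-Ch^{1/3}\ge\pi e^{-2}J-C .
\end{equation}

\emph{Two meshes.} The two diagonals of $Q$ give two piecewise linear interpolants of $z$. Since $d_Q$ is the mixed difference of the four nodal values, they differ by $\pm d_Q\operatorname{dist}(x,\partial Q)/h$. Let the mesh $\mathcal T^+$ use in each square the diagonal that gives the larger interpolant, and let $\mathcal T^-$ use the other one. Complete both by the same mesh outside $B$. Denote the interpolants of $z$ by $\chi^\pm$ and the projections by $R^\pm$, and put $\eta^\pm=u-R^\pm u$. We have $(\nabla R^\pm u,\nabla\chi^\pm)=(\nabla u,\nabla\chi^\pm)+(\eta^\pm,\chi^\pm)$, and $\chi^+-\chi^-$ vanishes on $\Gamma$. Therefore
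\begin{equation}\label{eq:low}
\Sigma:=(\nabla R^-u,\nabla\chi^-)-(\nabla R^+u,\nabla\chi^+)\ge(\Delta u,\chi^+-\chi^-)-Ch^2\ge\frac{h^2}6\sum_Q|d_Q|-Ch^2 .
\end{equation}

On a square, the Dirichlet form of two piecewise linear functions is half the sum, over the four sides, of the products of their increments. It does not depend on the diagonal. Hence $\Sigma=\sum_xE(x)\,\mathcal Lz(x)$. Here $x$ runs over the grid points of $B$, $E=R^-u-R^+u$, and $\mathcal L$ is the five-point Neumann stiffness matrix. By Taylor's formula and \eqref{eq:z},
\[
\mathcal Lz(x)=-h^2\Delta z(x)+O(h^3)\quad(x_2>0),\qquad \mathcal Lz(x)=-h\,\partial_2z(x)+O(h^{5/3})\quad(x_2=0).
\]

For the points with $x_2>0$ we have $h^2\sum e^{-2^{j+1}x_2}\le C2^{-j}$. So \eqref{eq:z} and the triangle inequality give $h^2\sum|\Delta z(x)|^2\le C$. Comparing $R^\pm u$ with the nodal interpolants of $u$, we also get $h^2\sum E(x)^2\le Ch^4$. These points therefore contribute at most $Ch^2$ to $\Sigma$.

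On $x_2=0$, orthogonality of the cosines gives $\int_{-4}^4|\partial_2z|^2dx_1\le CJ$. By \eqref{eq:z}, then also $h\sum|\partial_2z(x)|^2\le CJ$. Since $E=\eta^+-\eta^-$ is piecewise linear on this side, $h\sum E(x)^2\le C\norm{\eta^+-\eta^-}_\Gamma^2$. Altogether,
\[
\Sigma\le C\sqrt J\big(\norm{\eta^+}_\Gamma+\norm{\eta^-}_\Gamma\big)+Ch^2 .
\]
With \eqref{eq:dQ} and \eqref{eq:low}, this shows that for large $L$ one of the two meshes has $\norm{\eta^\pm}_\Gamma\ge ch^2\sqrt J$. Choose that mesh.

\emph{The control.} Pointwise, $|v(w^n)-v(W^n)|\ge\frac\kappa\nu|\eta^n-\xi^n|$. Lemma \ref{le:H1} gives $\norm{\xi^n}_\Gamma\le Ch^2$, and the assertion follows.
\end{proof}

\section{Appendix.}
We prove Theorem \ref{th:reg} in four parts. Uniqueness follows from \eqref{eq:mono} and Gronwall's inequality.

\medskip\noindent\textbf{Part 1. Existence of a bounded solution.}
Let $K_0=\norm{w_0}_{L^\infty}$ and $\Phi(u)=\int_0^u\max\{-K_0,\min\{x,K_0\}\}\,dx$. Let $\hat F$ be $F$ with $uDu$ replaced by $D\Phi(u)$. Since $\Phi$ is Lipschitz, integration by parts and \eqref{eq:sob} give
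\[
|(D\Phi(u+e)-D\Phi(u),e)|\le C\norm e\norm e_1 .
\]
So for large $C_0$ the continuous map $\hat F+C_0I:V\to V'$ is strongly monotone. By the Minty--Browder theorem, its part in $L^2(\Omega)$ is maximal monotone. The first condition in \eqref{eq:comp} gives $\hat F(w_0)=-w_1\in L^2(\Omega)$.

If $\mathcal A$ is maximal monotone in a Hilbert space and $w_0\in D(\mathcal A)$, then $w_t+\mathcal Aw=C_0w$, $w(0)=w_0$, has a locally Lipschitz solution on $[0,\infty)$ \cite[Th\'eor\`eme 3.17]{Br}. We thus obtain a solution of $w_t+\hat F(w)=0$ that is locally Lipschitz in $L^2(\Omega)$. Strong monotonicity, applied to $w$ and to its difference quotients in time, gives $w\in H^1_{\rm loc}([0,\infty);V)$.

Test the equation with $\phi=(w-K_0)^+$. The boundary terms are nonnegative, so
\[
\tfrac12\tfrac d{dt}\norm\phi^2+\nu\norm{\nabla\phi}^2\le C\norm{\nabla\phi}\norm\phi,\qquad\phi(0)=0 .
\]
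Hence $w\le K_0$, and in the same way $w\ge-K_0$. Therefore $w_t+F(w)=0$. By the chain rule, $u=w_t$ solves
\begin{equation}\label{eq:lin}
u_t+F'(w)u=f
\end{equation}
with $f=0$ and $u(0)=w_1$.

\medskip\noindent\textbf{Part 2. Decay in $V$.}
Lemma \ref{le:mono} gives $\frac12\frac d{dt}\norm w^2+a_0[w]\le0$. So $\norm{w(t)}\to0$ and $w\in L^2(0,\infty;V)$. Moreover,
\[
|w|_\sharp^4\le CK_0^2\big(\norm w_{L^3(\Omega)}^2+\norm w_\Gamma^2\big)\le C\norm w_1^2
\]
is integrable on $(0,\infty)$. Testing the equation for $w_t$ with $w_t$ and using Lemma \ref{le:mono}, we find that $\norm{w_t}$ is bounded. Thus $a_0[w]\le\norm{w_t}\norm w\to0$, that is, $\norm{w(t)}_1\to0$. Since $|w|\le K_0$, elliptic regularity for the Neumann problem gives
\begin{equation}\label{eq:H2}
\norm w_2\le C(\norm{w_t}+\norm w_1)\le C .
\end{equation}

\medskip\noindent\textbf{Part 3. Two estimates for the linear equation.}
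Let $\beta\in(0,\lambda_1)$, $u(0)\in L^2(\Omega)$ and $f\in L^2_\beta(V')$. By Lemma \ref{le:mono} and Lions' theorem, \eqref{eq:lin} has a unique solution in $L^2_{\rm loc}(V)\cap H^1_{\rm loc}(V')$. Testing with $\omega u$ gives
\[
\tfrac12\tfrac d{dt}\norm u_\omega^2+a_\omega[u]\le C\norm w_1\norm u_1^2+C\norm f_{V'}\norm u_1 .
\]
Here $a_\omega[u]\ge\beta\norm u_\omega^2+c\norm u_1^2$, and the first term on the right is absorbed for large $t$ by Part 2. Hence
\begin{equation}\label{eq:L0}
u\in L^\infty_\beta(L^2)\cap L^2_\beta(V).
\end{equation}
In particular $w_t\in L^2_\beta(V)\subset L^1(0,\infty;V)$, and $w=-\int_t^\infty w_t\in L^\infty_\beta(V)$.

Suppose in addition that $u(0)\in V$ and $f_t\in L^2_\beta(V')$; then also $f\in L^\infty_\beta(V')$. We claim that
\begin{equation}\label{eq:L1}
u\in L^\infty_\beta(V),\qquad u_t\in L^2_\beta(L^2).
\end{equation}
Take Galerkin approximations of \eqref{eq:lin} whose initial values converge in $V$, and denote them again by $u$. Put $b(t)[u]=\nu\norm{\nabla u}^2+(\kappa+3\gamma w^2,u^2)_\Gamma$. Testing with $u_t$ gives
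\begin{align*}
\norm{u_t}^2+\frac d{dt}\Big(\tfrac12b(t)[u]-\langle f,u\rangle\Big)&=3(\gamma ww_t,u^2)_\Gamma-\langle f_t,u\rangle-(D((w_d+w)u),u_t)\\
&\le\tfrac12\norm{u_t}^2+C(1+\norm{w_t}_1)\norm u_1^2+C\norm{f_t}_{V'}^2 .
\end{align*}
Multiply by $e^{2\beta t}$, integrate, and apply Gronwall's inequality with the integrable factor $\norm{w_t}_1$. This yields
\[
e^{2\beta T}\norm{u(T)}_1^2+\int_0^Te^{2\beta t}\norm{u_t}^2dt\le C+C\int_0^Te^{2\beta t}\norm u_1^2\,dt ,
\]
with $C$ independent of $T$ and of the Galerkin space. The approximations converge strongly in $L^2(0,T;V)$, so \eqref{eq:L0} implies \eqref{eq:L1}.

\medskip\noindent\textbf{Part 4. Conclusion.}
Elliptic regularity for the equations of $w$ and $w_t$, together with \eqref{eq:sob} and \eqref{eq:H2}, gives
\begin{equation}\label{eq:ell}
\norm w_3\le C(\norm{w_t}_1+\norm w_2),\qquad \norm{w_t}_2\le C(\norm{w_{tt}}+\norm{w_t}_1).
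\end{equation}
For $w_0\in\mathcal D_3$ we have $w_1\in V$, so \eqref{eq:L1} applies to $u=w_t$. With \eqref{eq:H2} and \eqref{eq:ell}, this proves (i).

Let $w_0\in\mathcal D_4$. By the second condition in \eqref{eq:comp},
\[
w_2:=-F'(w_0)w_1=\nu\Delta w_1-D((w_d+w_0)w_1)\in L^2(\Omega).
\]
Let $u$ solve \eqref{eq:lin} with $u(0)=w_2$ and $f=-F''(w)(w_t,w_t)$, which lies in $L^2_\beta(V')$ by (i). The function $\zeta=w_1+\int_0^tu\,dt'-w_t$ satisfies
\[
\zeta_t+F'(w)\zeta=\int_0^tF''(w)(w_t,\zeta)\,dt',\qquad\zeta(0)=0 .
\]
Test with $\zeta$ and apply Gronwall's inequality to $\norm{\zeta(t)}^2+\int_0^t\norm\zeta_1^2\,dt'$. This gives $\zeta=0$, so $u=w_{tt}$. Now \eqref{eq:L0}, \eqref{eq:lin} and \eqref{eq:ell} prove (ii).

If $w_0\in\mathcal D_5$, then $w_2\in V$. Also $f_t=-F'''(w_t,w_t,w_t)-2F''(w)(w_t,w_{tt})$ lies in $L^2_\beta(V')$ by (i) and (ii). So \eqref{eq:L1} applies to $w_{tt}$ and proves (iii).\hfill$\square$

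\end{document}
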